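\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\la}{\leftarrow}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\tin}{\mathit{in}}
\newcommand{\tout}{\mathit{out}}
\newcommand{\av}{\mathit{av}}
\newcommand{\Neg}{\mathit{Neg}}
\newcommand{\lev}{|\ |}
\newcommand{\gau}{\|\ \|}

\title{On Exact Modular Termination Proofs of\\ General Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
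\noindent
We give a modular condition which is necessary and sufficient for a query to terminate in a general logic program under LDNF-resolution, where subsidiary trees are built in full and non-ground negative literals flounder. This strengthens the hierarchical termination theorem of Bossi, Cocco, Etalle and Rossi, whose condition is only sufficient. We assume neither a complete model nor the absence of floundering. Each module is checked on ground instances of its own clauses, whose symbols are annotated with the times at which they are passed between caller and callee. For queries which do not flounder the annotations can be dropped. In general they cannot: for exact acceptability-style criteria which annotate programs clause by clause, $\Theta(s\log s)$ bits for an atom of size $s$ are sufficient and, in the worst case, necessary.
\end{abstract}

\section{Introduction}

A proof method is best understood when we know exactly what it can prove. For a modular method there is a second question: whether what has been established about a library will be enough for every program that is later built on it. We answer both questions for termination of general logic programs under \emph{LDNF-resolution}, that is, with negation as failure and the leftmost selection rule.

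The standard declarative tool is the notion of \emph{acceptability} of Apt and Pedreschi \cite{AP93}. It asks for a level mapping which decreases in the ground instances of the clauses, relative to a suitable model. Acceptable programs terminate on all ground queries, and the converse holds for programs which do not flounder. For definite programs, a modular version appears in \cite{AP94}, and a version which is exact for arbitrary queries in \cite{PRS02}. Marchiori \cite{Mar96a} pointed out that acceptability misses termination caused by floundering. She obtained an exact characterization by changing the computation mechanism to constructive negation.

Bossi, Cocco, Etalle and Rossi \cite{BCER02} proved that a hierarchy of general programs terminates on a query if each module is acceptable wrt.\ its own level mapping and a common complete model, and the query is \emph{strongly bounded}. Their condition is not necessary. A complete model may not exist, a module may diverge on calls which are never made, and a recursion may be stopped by floundering. Moreover, strong boundedness is a property of the derivations of the whole program.

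Floundering is the most serious of these obstacles. Consider the program
\[
\mathtt{p \la q(X),\ \neg r(X),\ p.}\qquad\qquad \mathtt{q(X).}
\]
The query \texttt{p} terminates, since $\mathtt{\neg r(X)}$ flounders. After adding the clause $\mathtt{q(a)}$ it diverges, although the set of ground instances of the program is unchanged. Hence no condition on that set alone can be exact.

We restore the missing information by attaching modes and times to the individual symbols of a ground instance. An instance is \emph{well-timed} if every symbol is available before it is used. We show that these local inequalities capture exactly the groundness of the negative literals selected in a derivation. This leads to a notion of \emph{certificate}, which is verified one module at a time and mentions neither derivations nor unifiers. Our main result, Theorem~\ref{thm:main}, states that in every hierarchy of general programs a query terminates if and only if it is bounded wrt.\ some certificate. One certificate serves for all queries, and its lower part does not change when modules are added on top. The theorem of \cite{BCER02} is a special case of Theorem~\ref{thm:main}. As a corollary we characterize the general programs which terminate on all ground queries, without the non-floundering hypothesis of \cite{AP93}. We know of no earlier criterion on ground instances of clauses that is exact in the presence of floundering.

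Section~\ref{sec:prel} fixes the terminology, and Section~\ref{sec:timed} introduces well-timed instances. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:untimed} removes the annotations for non-floundering queries, and Section~\ref{sec:iter} deals with incremental proofs. In Section~\ref{sec:size} we determine how large the annotations have to be. Section~\ref{sec:comp} derives the theorem of \cite{BCER02} from ours, and Section~\ref{sec:concl} discusses further related work.

\section{Preliminaries}\label{sec:prel}

Basic notions of logic programming are as in \cite{Apt97}. A query is a finite sequence of literals, a clause has the form $H\la K_1,\ldots,K_r$ with $H$ an atom and the $K_j$ literals, and a program is a finite set of clauses. The \emph{segments} of this clause are the clauses $H\la K_1,\ldots,K_k$ with $0\le k\le r$.

Programs and queries are written in a fixed language with at least one constant. Ground instances may also use one new constant $\star$, which will stand for a variable that has not been bound, in the manner of \cite{Nai14}. A ground expression is \emph{proper} if $\star$ does not occur in it. For $x,y\in\Rat\cup\{\infty\}$ we write
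\[ x\prec y \quad\mbox{iff}\quad x<y \ \mbox{ or }\ y=\infty . \]

\subsection{General Programs and LDNF-Resolution}

Fix a program $P$. In the \emph{main tree} of a query, the empty query is a success leaf, and in any other node the first literal is selected. If it is an atom, the children are the resolvents, one for each applicable clause; if there are none, the node is a failed leaf. If it is a non-ground negative literal, the node is a floundered leaf. If it is a ground literal $\neg B$, a \emph{subsidiary tree}, namely the main tree of $B$, is built in full. As in \cite{AP93,BCER02}, divergence of this construction counts as divergence of the original query, and the node then has no child. Otherwise there are three cases, as in \cite{AD94}.
\begin{itemize}
\item The main tree of $B$ has a success leaf. Then the node is a failed leaf.
\item All its leaves are failed. Then the node has one child, obtained by deleting $\neg B$.
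\item It has a floundered leaf and no success leaf. Then the node is a floundered leaf.
\end{itemize}
A query $Q$ \emph{terminates} if the whole construction is finite; in the terminology of \cite{BCER02}, all LDNF-derivations of $P\cup\{Q\}$ are finite. In that case $N(Q)$ is the total number of nodes, counting subsidiary trees at all depths. The three cases above partition the terminating proper ground atoms into sets $T_s$, $T_f$ and $T_u$, respectively. If a query does not terminate, then either its main tree is infinite, or a ground literal $\neg B$ with $B$ non-terminating is selected in it.

When a query $Q$ is under discussion, $g$ denotes a new nullary relation with the single clause $g\la Q$. Clearly $Q$ terminates iff $g$ does. The \emph{roots of $Q$} form the least set which contains $g$, and which contains $B$ whenever a ground literal $\neg B$ is selected in the main tree of a root.

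\subsection{Skeletons}

We describe finite derivations by a variant of the skeletons of \cite{DM93}.

\begin{definition}[Skeleton]
A \emph{skeleton} is a finite ordered tree, with nodes numbered $0,\ldots,m$ in preorder, in which node $j$ carries a literal $L_j$. The root literal $L_0$ is a proper ground atom or $g$. A positive node $j$ may be \emph{expanded}. It then also carries a variant of a segment of a clause, with head $H_j$, and its children carry the body literals of this segment, in order. These segments are variable disjoint, and all other nodes are leaves. A skeleton is of one of two kinds.
\begin{itemize}
\item In a \emph{closed} skeleton every positive node is expanded by an entire clause.
\item In an \emph{open} skeleton the node $m$, called the \emph{tip}, is not expanded. Every other positive node is expanded, and by an entire clause unless it is an ancestor of the tip. The path from the root to the tip is the \emph{spine}, and its number of edges is the \emph{depth}.
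\end{itemize}
\end{definition}

Let $E_k$ be the set of equations $L_j=H_j$ for the expanded nodes $j<k$. If $E_{m+1}$ is unifiable, $\theta_k$ denotes an idempotent mgu of $E_k$, and a \emph{solution} is a unifier of $E_{m+1}$ which grounds all variables of the skeleton. The skeleton is \emph{executable} if $E_{m+1}$ is unifiable and, for each negative node $k$ other than the tip, $L_k\theta_k=\neg B$ with $B\in T_f$. The \emph{truncation at $k$} is the open skeleton obtained by deleting the nodes after $k$, shortening the segments accordingly, and leaving $k$ unexpanded.

\begin{remark}\label{rem:skel}
The leftmost selection rule visits the nodes of a skeleton in preorder, and an mgu of a set of equations can be computed one equation at a time \cite{Apt97}. Hence the non-empty queries at distance $m$ from the root in the main tree of $L_0$ give rise to exactly the executable open skeletons with root $L_0$ and tip $m$. The selected literal is $L_m\theta_m$, up to renaming. Likewise, the success leaves give rise to exactly the executable closed skeletons. We use this correspondence freely.
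\end{remark}

\subsection{Acceptability and Hierarchies}

A relation, or an atom with that relation, is \emph{defined in} $R$ if the relation occurs in the head of a clause of $R$. A program $P$ \emph{extends} $R$ if the relations defined in $P$ do not occur in $R$. We call $P=R_1\cup\cdots\cup R_n$ a \emph{hierarchy} if each \emph{module} $R_{i+1}$ extends $R_1\cup\cdots\cup R_i$. Every program is a hierarchy with $n=1$.

The following notions from \cite{AP93,BCER02} are needed only for comparison. Let $\Neg^*_P$ consist of the relations which occur in negative literals of $P$ and those on which they depend, and let $P^-$ consist of the clauses defining them. A model $M$ of $P$ is \emph{complete} if its restriction to $\Neg^*_P$ is a model of Clark's completion of $P^-$. Let $\lev$ map the proper ground atoms to $\Nat$, and put $|\neg A|=|A|$. A module is \emph{acceptable} wrt.\ $\lev$ and $M$ if $|H|>|K_k|$ for every proper ground instance $H\la K_1,\ldots,K_k$ ($k\ge1$) of a segment of one of its clauses such that $M\models K_1,\ldots,K_{k-1}$. A query is \emph{strongly bounded} wrt.\ $\lev_1,\ldots,\lev_n$ if, whenever an atom defined in $R_i$ is selected in its main or subsidiary trees, $\lev_i$ is bounded on the proper ground instances of that atom.

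\begin{theorem}[\cite{BCER02}]\label{thm:bcer}
Let $P=R_1\cup\cdots\cup R_n$ be a hierarchy with a complete model $M$, and let each $R_i$ be acceptable wrt.\ $\lev_i$ and $M$. Then every strongly bounded query terminates.
\end{theorem}

\section{Timed Instances}\label{sec:timed}

In a well-moded clause \cite{DM85}, data are supplied by the inputs of the head and the outputs of the body. They are consumed by the inputs of the body and the outputs of the head. We apply this discipline to single symbols of a ground instance.

Let $\Pos(t)$ be the set of positions of a term $t$. For a literal $K$, let $\Pos(K)$ be the set of positions of the subterms of its arguments. A position is \emph{rigid} in a term or literal if it exists there and holds a function symbol or constant. If $K\gamma$ is ground and $v\in\Pos(K\gamma)$, put
\[
\cell(K,v)=\begin{cases}
\bullet & \mbox{if $v$ is rigid in $K$},\\
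(X,w) & \mbox{if $v=uw$ and $K$ has the variable $X$ at $u$}.
\end{cases}
\]
The pairs $(X,w)$ with $w\in\Pos(X\gamma)$ are the \emph{variable cells}. If $\cell(K,v)=(X,w)$ then, for every substitution $\theta$, the position $v$ is rigid in $K\theta$ iff $w$ is rigid in $X\theta$.

\begin{definition}[Timed Atom]
A \emph{timed atom} over a ground atom $A$ is a tuple $(A,c,e,\tin,\tout)$, where $c<e$ are rationals, $\tin,\tout:\Pos(A)\to\Rat\cup\{\infty\}$, and $\tout(v)>c$ for all $v$. By $A^+$ we denote the timed atom over $A$ with $c=0$, $e=1$, $\tin\equiv0$ and $\tout\equiv\infty$.
\end{definition}

Informally, $A$ is called at time $c$ and exits at time $e$. The caller passes the symbol at $v$ at time $\tin(v)$, the callee passes it at time $\tout(v)$, and $\infty$ means never. These times may exceed $e$, because variables aliased by a call continue to transmit data after it has exited.

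\begin{definition}[Well-Timed Instance]
A \emph{timed instance} of a clause $K_0\la K_1,\ldots,K_k$ consists of a grounding substitution $\gamma$, a timed atom $(K_j\gamma,c_j,e_j,\tin_j,\tout_j)$ for each positive $K_j$, including the head, and rationals $c_j<e_j$ for each negative $K_j$. The \emph{suppliers} of a variable cell $x$ are the values $\tin_0(v)$ with $\cell(K_0,v)=x$, and the values $\tout_j(v)$ with $j\geq1$, $K_j$ positive and $\cell(K_j,v)=x$. With $\min\emptyset=\infty$, the \emph{availability times} are
\[
\av(\bullet)=c_0,\qquad \av(x)=\max\bigl(c_0,\ \min\{\mbox{suppliers of }x\}\bigr).
\]
The instance is \emph{well-timed} if the following hold for all positions $v$:
\begin{itemize}
\item[(W1)] $c_0<c_1<e_1\le c_2<e_2\le\cdots\le c_k<e_k\le e_0$;
\item[(W2)] $\av(\cell(K_0,v))\prec\tout_0(v)$, and $\av(\cell(K_j,v))\prec\tin_j(v)$ for positive $K_j$ with $j\ge1$;
\item[(W3)] $\av(\cell(K_j,v))<c_j$ for negative $K_j$.
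\end{itemize}
\end{definition}

A \emph{timing} of a skeleton consists of a solution $\gamma$, a timed atom over $L_j\gamma$ for each positive node $j$, and rationals $c_j<e_j$ for each negative node $j$. We require that the root gets $L_0^+$, and that each expanded node forms with its children a well-timed instance of its segment under $\gamma$. The next lemma is the basis of all our results.

\begin{lemma}\label{lem:timing}
A solution $\gamma$ of a skeleton extends to a timing iff $L_k\theta_k$ is ground for every negative node $k$.
\end{lemma}

\begin{proof}
Each variable belongs to the segment of a unique node, so $\av(x)$ is unambiguous for a variable cell $x$.

\emph{Only if.} By (W1), $c_0<c_1<\cdots<c_m$. Fix a negative node $k$. Call a cell \emph{known} if it is $\bullet$, or if it is $(X,w)$ with $w$ rigid in $X\theta_k$. For an expanded node $j<k$ we have $L_j\theta_k=H_j\theta_k$, and therefore
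\begin{equation}\label{eq:known}
\cell(L_j,v)\mbox{ is known}\quad\mbox{iff}\quad\cell(H_j,v)\mbox{ is known}.
\end{equation}
We show that every variable cell $x$ with $\av(x)<c_k$ is known, by induction on the finitely many values $\av(x)$. Let $x$ belong to the segment of node $j$. Since $c_j\le\av(x)<c_k$, we have $j<k$. Some supplier of $x$ is at most $\av(x)$, and there are two cases.

Suppose it is $\tin_j(v)$, with $x=\cell(H_j,v)$, and let $y=\cell(L_j,v)$. Either $y=\bullet$, as is always the case for $j=0$, or (W2) at the parent of $j$ gives $\av(y)<\tin_j(v)\le\av(x)$. So $y$ is known, and by (\ref{eq:known}) so is $x$.

Suppose it is $\tout_l(v)$, where $l$ is a child of $j$ and $x=\cell(L_l,v)$. Then $c_l<\tout_l(v)<c_k$, so $l<k$ and $l$ is expanded. Let $y=\cell(H_l,v)$. Either $y=\bullet$, or (W2) at $l$ gives $\av(y)<\tout_l(v)\le\av(x)$. Again $y$ is known, and by (\ref{eq:known}) so is $x$.

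By (W3), every position of $L_k\gamma$ is thus rigid in $L_k\theta_k$. As $L_k\gamma$ is an instance of $L_k\theta_k$, the latter is ground.

\emph{If.} For $k\le m+1$ let $G_k$ be the following undirected multigraph. Its vertices are $\bullet$ and all variable cells. For each expanded $j<k$ and each $v\in\Pos(L_j\gamma)$, it has an edge $(j,v)$ joining $\cell(L_j,v)$ and $\cell(H_j,v)$. We claim that
\begin{equation}\label{eq:conn}
\mbox{if $w$ is rigid in $X\theta_k$, then $(X,w)$ is connected to $\bullet$ in $G_k$.}
\end{equation}
Let $U$ be the set of vertices not connected to $\bullet$ in $G_k$, and let $Z$ be a new variable. Obtain $X\gamma'$ from $X\gamma$ by putting $Z$ in place of the subterm at each minimal $w$ with $(X,w)\in U$. For each literal or head $K$ of the skeleton, $K\gamma'$ is then obtained from $K\gamma$ by putting $Z$ at each minimal $v$ with $\cell(K,v)\in U$. The ends of an edge are both inside or both outside $U$, so $\gamma'$ unifies $E_k$. Hence $X\gamma'$ is an instance of $X\theta_k$. A position $w$ rigid in $X\theta_k$ is therefore rigid in $X\gamma'$, which implies $(X,w)\notin U$. This proves (\ref{eq:conn}).

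Put $c_j=j$, and let $e_j$ be one more than the largest node in the subtree of $j$. Then (W1) holds. Let $D$ exceed the number of vertices. For a variable cell $x$ connected to $\bullet$ in $G_{m+1}$, let $\kappa(x)\geq1$ be the least $k$ such that $x$ is connected to $\bullet$ in $G_k$. Let $d(x)$ be its distance from $\bullet$ in that graph, and put
\[ \tau(x)=\kappa(x)-1+d(x)/D, \qquad\mbox{so that}\qquad \kappa(x)-1<\tau(x)<\kappa(x). \]
Choose a shortest path from $\bullet$ to $x$ in $G_{\kappa(x)}$. Let $(j,v)$ be its last edge and $y$ the other end of this edge. Then
\begin{equation}\label{eq:tau}
j<\tau(x),\qquad\mbox{and}\qquad y=\bullet\ \mbox{ or }\ \tau(y)<\tau(x),
\end{equation}
since for $y\neq\bullet$ either $\kappa(y)<\kappa(x)$, or $\kappa(y)=\kappa(x)$ and $d(y)<d(x)$. Set $\tin_j(v)=\tau(x)$ if $x=\cell(H_j,v)$, and $\tout_j(v)=\tau(x)$ if $x=\cell(L_j,v)$. Let all values not set in this way be $\infty$.

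Each such $x$ has exactly one finite supplier, and it belongs to the segment of $j$ or of the parent of $j$. So $\av(x)=\tau(x)$. Now (\ref{eq:tau}) gives both $\tout_j(v)>c_j$ and (W2). If $k$ is a negative node, then $L_k\theta_k=L_k\gamma$. By (\ref{eq:conn}), each variable cell $x$ of $L_k$ has $\kappa(x)\le k$, and so $\av(x)<c_k$. This gives (W3).

Finally, $\tout_0\equiv\infty$ because $L_0$ is ground. Lower $\tin_0$ to $0$, which can only lower availability times, and divide all times by $m+1$. The root then carries $L_0^+$.
\end{proof}

\section{Hierarchical Termination}\label{sec:main}

We first define the models that take the place of complete models, and then the conditions imposed on each module. Two propositions, one for each direction, lead to the main theorem.

An \emph{interpretation} for $P$ is a triple $I=(M,S,F)$, where $M$ is a set of timed atoms and $S,F$ are sets of ground atoms defined in $P$. Informally, $M$ contains everything that may succeed, while $S$ and $F$ record two reasons why an atom cannot finitely fail: success and floundering.
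\begin{itemize}
\item A literal of a timed instance \emph{holds} in $I$ if it is positive and its timed atom is in $M$, or if it is $\neg B$ with $B$ proper and $B\notin S\cup F$.
\item A ground literal is \emph{viable} if it is an atom in $S$, or if it is $\neg B$ with $B^+\notin M$.
\item A ground literal is \emph{blocking} if it is an atom in $F$, or $\neg B$ with $B$ not proper, or $\neg B$ with $B\in F$ and $B^+\notin M$.
\end{itemize}

\begin{definition}[Timed Model]
An interpretation $I$ for $P$ is a \emph{timed model} of a module $R$, or of $R=P$, if:
\begin{itemize}
\item[(M1)] whenever all body literals of a well-timed instance of a clause of $R$ hold in $I$, its head is in $M$;
\item[(M2)] each $A\in S$ defined in $R$ is the head of a ground instance of a clause of $R$ whose body literals are viable;
\item[(M3)] each $A\in F$ defined in $R$ is the head of a ground instance of a segment of a clause of $R$ whose body consists of viable literals followed by one blocking literal.
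\end{itemize}
\end{definition}

Thus $I$ is a timed model of a hierarchy iff it is a timed model of each module. Every program has one: let $M$ contain all timed atoms and take $S=F=\emptyset$.

\begin{lemma}\label{lem:model}
Let $I$ be a timed model of $P$.
\textup{(a)} If $B\in T_s$ then $B^+\in M$.
\textup{(b)} If $B\in T_f$ then $B\notin S\cup F$.
\end{lemma}

\begin{proof}
We prove both parts by induction on $N(B)$. Note that $N(C)<N(B)$ whenever a ground literal $\neg C$ is selected in the main tree of $B$.

(a) There is an executable closed skeleton with root $B$, and it has a timing by Lemma~\ref{lem:timing}. Its negative literals hold in $I$ by the induction hypothesis (b). Applying (M1) from the leaves upwards gives $B^+\in M$.

(b) Call a ground query \emph{good} if all its literals are viable, or if it has a blocking literal preceded only by viable ones. Suppose that $B\in T_f\cap(S\cup F)$. Then the query $B$ is good. We show that each node of the main tree of $B$ with a good instance has a child with a good instance, which is impossible in a finite tree.

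The node is not empty, because $B\in T_f$. If its first literal is positive, then by (M2) or (M3) the good instance has a good resolvent with a ground instance of a clause. By the lifting lemma, this resolvent is an instance of a child.

Suppose that the first literal is $\neg C$. As the tree has no floundered leaf, $C$ is ground, hence proper, and $C\in T_s\cup T_f$. Whether $\neg C$ is viable or blocking, $C^+\notin M$. So $C\in T_f$ by the induction hypothesis (a), and $C\notin F$ by the induction hypothesis (b). Therefore $\neg C$ is not blocking, and deleting it yields a child with a good instance.
\end{proof}

For timed atoms we write $\alpha\to_I\beta$ if some segment $K_0\la K_1,\ldots,K_k$ ($k\ge1$) of a clause of $P$, or of $g\la Q$, has a well-timed instance such that
\begin{itemize}
\item its head is $\alpha$ and its first $k-1$ body literals hold in $I$;
\item its last literal is positive with timed atom $\beta$, or is $\neg B$ with $B$ proper and $\beta=B^+$.
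\end{itemize}
In the latter case we speak of a \emph{negative step}. A \emph{chain} is a sequence of consecutive $\to_I$-steps.

\begin{lemma}\label{lem:chain}
Let $I$ be a timed model of $P$. Take any timing of an executable open skeleton, and let $\alpha_0,\ldots,\alpha_d$ be the timed atoms on the spine, where $\alpha_d=B^+$ if the tip is instantiated to $\neg B$. Then $\alpha_0\to_I\cdots\to_I\alpha_d$.
\end{lemma}

\begin{proof}
The negative literals off the spine hold in $I$ by Lemma~\ref{lem:model}(b). The positive ones then hold by (M1), from the leaves upwards. Each spine node other than the root is the last child of its parent. If the tip is negative, $L_m\theta_m$ is ground by Lemma~\ref{lem:timing}, so $B$ is proper.
\end{proof}

From now on, unless stated otherwise, a \emph{level mapping} for a module $R$ maps the timed atoms defined in $R$ to $\Nat\cup\{\infty\}$. As in \cite{PRS02}, the value $\infty$ exempts an atom from any obligation.

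\begin{definition}[Timed Acceptable Module]
$R$ is \emph{timed acceptable} wrt.\ $\lev$ and $I$ if $I$ is a timed model of $R$, and $|\beta|\prec|\alpha|$ whenever $\alpha\to_I\beta$ and both $\alpha$ and $\beta$ are defined in $R$.
\end{definition}

The levels of different modules are not compared. It remains to ensure that each module is entered at bounded levels, and we give two ways of doing so. The first adapts strong boundedness. A \emph{call} of $Q$ is an executable open skeleton with a positive tip whose root is a root of $Q$. Its \emph{timed versions} are the timed atoms which its timings put at the tip.

\begin{definition}[Timed Strongly Bounded Query]
$Q$ is \emph{timed strongly bounded} wrt.\ $\lev_1,\ldots,\lev_n$ if, for each $i$ and each call of $Q$ whose tip is defined in $R_i$, there is $b\in\Nat$ with $|\alpha|_i\le b$ for all its timed versions $\alpha$.
\end{definition}

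The second way refers only to clauses.

\begin{definition}[Certificate, Bounded Query]\label{def:cert}
A function $\gau$ from timed atoms to $\Nat\cup\{\infty\}$ is a \emph{gauge} for $R$ wrt.\ $\lev$ and $I$ if there is $f:\Nat\to\Nat$ such that, for all $b\in\Nat$ and all $\alpha$ defined in $R$ with $\|\alpha\|\le b$,
\[ |\alpha|\le f(b),\qquad\mbox{and}\qquad \|\beta\|\le f(b)\ \mbox{ whenever }\alpha\to_I\beta. \]
A \emph{certificate} for a hierarchy $R_1\cup\cdots\cup R_n$ is a tuple $(I,\gau,\lev_1,\ldots,\lev_n)$ such that, for each $i$, the module $R_i$ is timed acceptable and $\gau$ is a gauge for $R_i$, both wrt.\ $\lev_i$ and $I$. A query $Q$ is \emph{bounded} wrt.\ the certificate if there is $b\in\Nat$ such that $\|\beta\|\le b$ whenever $g^+\to_I\beta$.
\end{definition}

A gauge may increase along a computation, at any rate. The pair $(I,\gau)$ is the interface between the modules, and the conditions for $R_i$ use it only on the relations that occur in $R_i$.

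\begin{proposition}\label{prop:sound}
Let $P=R_1\cup\cdots\cup R_n$ be a hierarchy in which each $R_i$ is timed acceptable wrt.\ $\lev_i$ and $I$.
\begin{itemize}
\item[\textup{(a)}] Every timed strongly bounded query terminates.
\item[\textup{(b)}] If $(I,\gau,\lev_1,\ldots,\lev_n)$ is a certificate, then every query bounded wrt.\ it is timed strongly bounded.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Suppose that $Q$ is timed strongly bounded and does not terminate. Note that the index of the defining module never increases in passing from the head of a clause to its body. There are two cases.

Suppose first that some root of $Q$ has an infinite main tree. By K\"onig's lemma this tree has an infinite branch. The branch gives executable open skeletons $\sigma_0,\sigma_1,\ldots$, where $\sigma_k$ is the truncation at $k$ of all later ones. Their union is an infinite, finitely branching tree, so it has an infinite path $0=k_0<k_1<\cdots$. There are $i$ and $j\ge1$ such that $L_{k_l}$ is defined in $R_i$ for all $l\ge j$. Let $b$ bound the levels of the timed versions of the call $\sigma_{k_j}$.

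By Lemma~\ref{lem:timing}, $\sigma_{k_{j+b+1}}$ has a timing. By Lemma~\ref{lem:chain}, its spine is a chain $\alpha_0\to_I\cdots\to_I\alpha_{j+b+1}$. The expanded nodes of $\sigma_{k_j}$ carry the same segments in both skeletons, so the timing restricts to a timing of $\sigma_{k_j}$. Hence
\[ b\ \ge\ |\alpha_j|_i>|\alpha_{j+1}|_i>\cdots>|\alpha_{j+b+1}|_i\ \geq\ 0, \]
a contradiction.

Otherwise, the main tree of each non-terminating root selects the negation of a non-terminating root. So there are roots $g=B_0,B_1,\ldots$ such that $\neg B_{j+1}$ is selected in the main tree of $B_j$. Lemmas~\ref{lem:timing} and~\ref{lem:chain} give a non-empty chain from $B_j^+$ to $B_{j+1}^+$ for each $j$. The concatenation of these chains stays within one module $R_i$ from some $B_j^+$ on. Now $B_j^+$ is the timed version of the call with the single node $B_j$, so its level is finite. The levels then decrease forever, again a contradiction.

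(b) Let $f$ be the pointwise maximum of the functions for the modules and of the constant which bounds $Q$, and put $\|g^+\|=0$. Suppose that $B$ is a root with $\|B^+\|\le b$. By Lemma~\ref{lem:chain}, in every timing of an executable open skeleton with root $B$ and depth $d$ we have $\|\alpha_d\|\le f^d(b)$.

Skeletons which select a ground negative literal have timings, by Lemma~\ref{lem:timing}. So it follows by induction that $\|B^+\|$ is finite for every root $B$. For a call with root $B$ and depth $d$ whose tip is defined in $R_i$, all timed versions then have level at most $f^{d+1}(\|B^+\|)$.
\end{proof}

For the converse we need to turn timings back into derivations.

\begin{lemma}\label{lem:lift}
Let a skeleton have a terminating root, and a timing in which no negative node other than the tip is instantiated to $\neg C$ with $C\in T_s\cup T_u$. Then the skeleton is executable.
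\end{lemma}

\begin{proof}
Let $\gamma$ be the solution of the timing, and consider the negative nodes $k$ other than the tip in increasing order. By Lemma~\ref{lem:timing}, $L_k\theta_k$ is ground, so it equals $L_k\gamma$, say $\neg C$. By induction the truncation at $k$ is executable. Thus $\neg C$ is selected in the main tree of the root, and so $C$ terminates. Since $C\notin T_s\cup T_u$, we have $C\in T_f$.
\end{proof}

\begin{definition}[Canonical Certificate]\label{def:canon}
Let $M^*$, $S^*$ and $F^*$ be the least sets closed under the following rules, in which the clauses are those of $P$.
\begin{itemize}
\item $M^*$ contains the head of each well-timed instance of a clause whose positive body atoms are in $M^*$ and whose negated atoms are proper and outside $T_s\cup T_u$.
\item $S^*$ contains the head of each ground instance of a clause whose positive body atoms are in $S^*$ and whose negated atoms are in $T_f$.
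\item $F^*$ contains the head of each ground instance $H\la K_1,\ldots,K_k$ ($k\geq1$) of a segment in which $K_1,\ldots,K_{k-1}$ are as in the rule for $S^*$, and $K_k$ is an atom in $F^*$, or is $\neg B$ with $B$ not proper or $B\in T_u$.
\end{itemize}
Put $I^*=(M^*,S^*,F^*)$. Let $h(\alpha)\in\Nat\cup\{\infty\}$ be the supremum of the lengths of the $\to_{I^*}$-chains starting in $\alpha$. The \emph{canonical certificate} consists of $I^*$, the gauge $h$, and the restrictions of $h$ to the modules as level mappings.
\end{definition}

\begin{proposition}\label{prop:canon}
The canonical certificate is a certificate. If $B$ is a proper ground atom or $g$, and $B$ terminates, then $h(B^+)\le N(B)$.
\end{proposition}

\begin{proof}
\emph{Step 1: $T_s\subseteq S^*$ and $T_u\subseteq F^*$.} For $B\in T_s$, take a solution of an executable closed skeleton with root $B$, and apply the rule for $S^*$ from the leaves upwards. For $B\in T_u$, take the executable open skeleton of a floundered leaf. Instantiate it by $\theta_m$ and replace all remaining variables by $\star$. The tip becomes $\neg C$, where $C$ is not proper or $C\in T_u$. The atoms off the spine are in $S^*$ as before. Hence those on the spine are in $F^*$, from the tip upwards.

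\emph{Step 2: if $B\in T_f\cup T_u$ then $B^+\notin M^*$.} Each member of $M^*$ is generated by a finite tree of well-timed instances. For $B^+$ this tree, with its clauses renamed apart, would be a closed skeleton with a timing as in Lemma~\ref{lem:lift}. It would be executable, and then $B\in T_s$.

\emph{Step 3: the conditions on the modules.} By Step~1, if $\neg B$ holds in $I^*$ then $B$ is proper and outside $T_s\cup T_u$. This gives (M1). By Steps~1 and~2, $\neg B$ is viable for $B\in T_f$ and blocking for $B\in T_u$. Every member of $S^*$ or $F^*$ is produced by the corresponding rule, so (M2) and (M3) follow. If $\alpha\to_{I^*}\beta$ then $h(\beta)\prec h(\alpha)$. Hence each module is timed acceptable, and $h$ is a gauge for it with $f(b)=b$.

\emph{Step 4: the bound.} We use induction on $N(B)$. Take a finite chain from $B^+$, with a witnessing instance for each step. Let $d$ be the number of steps up to and including the first negative one, or the length of the chain if no step is negative. Join the instances witnessing these $d$ steps. To each positive body atom which is not last in its instance, attach a tree generating it in $M^*$. After renaming apart, we obtain an open skeleton with root $B$ and depth $d$, together with a timing.

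By Step~1 and Lemma~\ref{lem:lift} this skeleton is executable. So the main tree of $B$ has more than $d$ nodes. If no step is negative, we are done. Otherwise, by Lemma~\ref{lem:timing}, the literal selected at the tip is a ground literal $\neg C$, and the chain continues from $C^+$. The remaining part has length at most $N(C)$ by the induction hypothesis, and $d+N(C)\le N(B)$.
\end{proof}

We can now put the two directions together.

\begin{theorem}\label{thm:main}
Let $P=R_1\cup\cdots\cup R_n$ be a hierarchy of general programs and $Q$ a query. The following are equivalent.
\begin{itemize}
\item[\textup{(i)}] $Q$ terminates under LDNF-resolution.
\item[\textup{(ii)}] There are $I$ and $\lev_1,\ldots,\lev_n$ such that each $R_i$ is timed acceptable wrt.\ $\lev_i$ and $I$, and $Q$ is timed strongly bounded wrt.\ $\lev_1,\ldots,\lev_n$.
\item[\textup{(iii)}] $Q$ is bounded wrt.\ some certificate for the hierarchy.
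\item[\textup{(iv)}] $Q$ is bounded wrt.\ the canonical certificate.
\end{itemize}
The canonical certificate does not depend on $Q$. For each $i$, on the atoms not defined in $R_{i+1}\cup\cdots\cup R_n$, it coincides with the canonical certificate of $R_1\cup\cdots\cup R_i$.
\end{theorem}

\begin{proof}
If $Q$ terminates and $g^+\to_{I^*}\beta$, then $h(\beta)\le N(g)$ by Proposition~\ref{prop:canon}. So (i) implies (iv), and (iv) implies (iii) by the same proposition. Proposition~\ref{prop:sound} shows that (iii) implies (ii) and that (ii) implies (i).

For the last statement, consider an atom not defined in $R_{i+1}\cup\cdots\cup R_n$. Its main and subsidiary trees, the applications of the rules of Definition~\ref{def:canon} that generate it, and the chains starting from it all use only clauses of $R_1\cup\cdots\cup R_i$.
\end{proof}

A program is \emph{left terminating} if all its ground queries terminate. In \cite{AP93} such programs are characterized under the hypothesis that they do not flounder. We can dispense with this hypothesis.

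\begin{corollary}\label{cor:left}
A general program $P$ is left terminating iff it is timed acceptable wrt.\ some interpretation and some level mapping which is finite on $B^+$ for every proper ground atom $B$ defined in $P$.
\end{corollary}

\begin{proof}
Necessity follows from Proposition~\ref{prop:canon} with $n=1$. Conversely, the level mapping, extended by $0$ to the atoms not defined in $P$, is a gauge with $f(b)=b$. For the query $\neg B$, with $B$ proper and ground, the only successor of $g^+$ is $B^+$, so this query is bounded. By Theorem~\ref{thm:main} it terminates, and hence so does $B$. A ground query terminates if all its atoms do.
\end{proof}

In practice one looks for a certificate much simpler than the canonical one. The next two examples are outside the scope of Theorem~\ref{thm:bcer}.

\begin{example}\label{exa:disjoint}
Let \texttt{DISJOINT} be the program
\[
\begin{array}{ll}
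\mathtt{r1:}&\mathtt{member(X,[X|Xs]).}\\
\mathtt{r2:}&\mathtt{member(X,[Y|Xs])\la member(X,Xs).}\\[1mm]
\mathtt{r3:}&\mathtt{disjoint([\,],Ys).}\\
\mathtt{r4:}&\mathtt{disjoint([X|Xs],Ys)\la \neg member(X,Ys),\ disjoint(Xs,Ys).}
\end{array}
\]
with modules $R_1=\{\mathtt{r1},\mathtt{r2}\}$ and $R_2=\{\mathtt{r3},\mathtt{r4}\}$. The query $\mathtt{disjoint([a|Z],[b])}$ has one successful and one floundering derivation. Every complete model falsifies $\mathtt{member(a,[b])}$, so acceptability forces the level of $\mathtt{disjoint([a,\ldots,a],[b])}$ to grow with the length of the list. The query is therefore never strongly bounded.

Let $M$ contain all timed atoms and take $S=F=\emptyset$. Call a position $v$ \emph{given} if $\tin(v)<\tout(v)$. For \texttt{member}, let both $|\alpha|_1$ and $\|\alpha\|$ be the number of positions of the second argument. For \texttt{disjoint}, let $|\alpha|_2$ be the number of given positions in the first argument, and let $\|\alpha\|$ be $|\alpha|_2$ plus the number of positions of the second argument.

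Clearly $R_1$ is timed acceptable. Consider a well-timed instance of \texttt{r4}. Let $v$ be a given position in the first argument of the recursive atom. Let $x$ be its cell, and $v'$ the position of the head with the same cell. By (W2), $\av(x)<\tin_2(v)<\tout_2(v)$. The only other supplier of $x$ is $\tin_0(v')$, so $\tin_0(v')\le\av(x)<\tout_0(v')$, and $v'$ is given. The position of \texttt{X} in the head is given too, by (W3) and (W2). So the level decreases, and $R_2$ is timed acceptable. The gauge conditions hold with $f(b)=b$.

Now let $Q$ be $\mathtt{disjoint}(t,u)$, where $u$ is ground and no variable occurs twice in $t$. In a well-timed instance of $g\la Q$, a position $v$ which is not rigid in $Q$ satisfies $\tout_1(v)\prec\tin_1(v)$, and so it is not given. The gauge is thus at most the total number of positions of $t$ and $u$. By Theorem~\ref{thm:main}, all these queries terminate.
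\end{example}

\begin{example}\label{exa:loop}
Consider the following program, in which \texttt{r} has no clauses:
\[
\mathtt{loop\la\neg u,\ loop.}\qquad\quad
\mathtt{u\la\neg r(X),\ r(X).}\qquad\quad
\mathtt{p\la\neg p.}
\]
Because of the third clause there is no complete model. Even without that clause the program is not acceptable, since complete models falsify \texttt{u}.

Let $M$ contain all timed atoms, and take $S=\emptyset$ and $F=\{\mathtt{u}\}$. The instance $\mathtt{u}\la\neg\mathtt{r}(\star)$ gives (M3). As $\neg\mathtt{u}$ does not hold, there is no step from \texttt{loop} to \texttt{loop}. Give level and gauge $1$ to the timed atoms over \texttt{loop}, $\infty$ to those over \texttt{p}, and $0$ to all others. This is a certificate, and the query \texttt{loop} is bounded wrt.\ it.
\end{example}

\section{Non-Floundering Queries}\label{sec:untimed}

Times, the constant $\star$ and the set $F$ are needed only on account of floundering. Call a query \emph{safe} if it terminates and no non-ground negative literal is selected in its main or subsidiary trees. For such queries ordinary ground atoms suffice.

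\begin{definition}[Untimed Certificate]
An \emph{untimed model} of $P$ is a pair $(M,S)$ of sets of proper ground atoms such that:
\begin{itemize}
\item[(U1)] $M$ contains the head of each proper ground instance of a clause whose positive body atoms are in $M$ and whose negated atoms are outside $S$;
\item[(U2)] each $A\in S$ is the head of a proper ground instance of a clause whose positive body atoms are in $S$ and whose negated atoms are outside $M$.
\end{itemize}
The relation $\to$, \emph{untimed certificates} and boundedness are defined as in Section~\ref{sec:main}, with proper ground atoms for timed atoms, proper ground instances for well-timed instances, $B$ for $B^+$, and $F=\emptyset$.
\end{definition}

Fix a constant of the language. For a timed atom $\alpha$ over $A$, let $\rho(\alpha)$ be the result of replacing $\star$ by this constant in $A$.

\begin{remark}\label{rem:untimed}
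Erasing the times and replacing $\star$ turns a well-timed instance into a proper ground instance, and leaves proper literals unchanged. Hence, if $(M,S)$ is an untimed model, $I=(\rho^{-1}(M),S,\emptyset)$ is a timed model, and $\alpha\to_I\beta$ implies $\rho(\alpha)\to\rho(\beta)$. Composing the gauge and the level mappings with $\rho$ therefore turns an untimed certificate into a certificate, and bounded queries remain bounded.
\end{remark}

\begin{theorem}\label{thm:untimed}
A query bounded wrt.\ an untimed certificate terminates. Conversely, every hierarchy has an untimed certificate wrt.\ which all safe queries are bounded.
\end{theorem}

\begin{proof}
The first statement follows from Remark~\ref{rem:untimed} and Theorem~\ref{thm:main}.

For the second, note that the roots of the subsidiary trees of a safe query are safe. By induction on $N(B)$, no safe atom $B$ is in $T_u$. Let $T'_s$ and $T'_f$ consist of the safe atoms in $T_s$ and $T_f$. Let $M$ be the least set satisfying (U1) with $T'_s$ in place of $S$. Let $S$ be the least set containing the head of each proper ground instance of a clause whose positive body atoms are in $S$ and whose negated atoms are in $T'_f$. As in Step~1 of Proposition~\ref{prop:canon}, now with a proper solution, $T'_s\subseteq S$. Hence (U1) holds.

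Lemma~\ref{lem:lift} has the following counterpart. Suppose that a skeleton has a safe root, and a proper solution $\gamma$ which instantiates no negative node other than the tip to $\neg C$ with $C\in T'_s$. Then it is executable. Indeed, by induction on the negative nodes $k$, the literal $L_k\theta_k$ is selected in the main tree of the root. So it is ground, it equals $L_k\gamma$, and its atom is safe. Unless $k$ is the tip, this atom must be in $T'_f$.

As in Step~2, it follows that $T'_f\cap M=\emptyset$, which gives (U2). Take as gauge and level mappings the supremum $h(A)$ of the lengths of the chains from $A$. As in Step~3, this is an untimed certificate. The counterpart of Lemma~\ref{lem:lift} also shows that a negative tip selects the negation of a safe ground atom. So Step~4 applies, and gives $h(B)\le N(B)$ for each safe $B$, including $g$ when $Q$ is safe.
\end{proof}

\section{Iterative Proof Method}\label{sec:iter}

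Certificates can be built from the bottom of a hierarchy upwards, and no proving power is lost by working in this order.

\begin{corollary}\label{cor:iter}
Let $R$ be a hierarchy with a certificate, and let $P$ extend $R$. Redefine the interpretation and the gauge on the atoms defined in $P$, and choose a level mapping for $P$. If the conditions of Definition~\ref{def:cert} hold for the module $P$, the result is a certificate for $P\cup R$. If the certificate of $R$ is canonical, the choices can be made so that the bounded queries are exactly those which terminate in $P\cup R$.
\end{corollary}

\begin{proof}
The conditions for the modules of $R$ mention no relation defined in $P$, so they remain true. For the second statement take the canonical certificate of $P\cup R$ and apply Theorem~\ref{thm:main}.
\end{proof}

In particular, the canonical interface $(I^*,h)$ of a library contains everything about it that affects the termination of its clients.

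\begin{corollary}
Let $P$ extend both $R$ and $R'$. Suppose that the canonical interfaces of $R$ and $R'$ agree on all relations which occur in $P$ or $Q$ and are not defined in $P$. Then $Q$ terminates in $P\cup R$ iff it terminates in $P\cup R'$.
\end{corollary}

\begin{proof}
Let $Q$ terminate in $P\cup R$. Start from the canonical certificate of $R'$, and on the atoms defined in $P$ use the canonical data of $P\cup R$. On all relations occurring in $P$ or $Q$, the resulting interface agrees with the canonical one of $P\cup R$. So the conditions for $P$ hold and $Q$ is bounded. By Corollary~\ref{cor:iter} and Theorem~\ref{thm:main}, $Q$ terminates in $P\cup R'$. The converse is symmetric.
\end{proof}

\section{The Size of the Annotations}\label{sec:size}

One may ask whether a lighter annotation would do, for instance a mode without a time on each symbol. We show that it would not. It is enough to look at \emph{simple} programs, in which the relations occurring in negative literals have no clauses. A negative literal is then just a groundness test.

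\begin{definition}[Annotation Scheme]\label{def:scheme}
An \emph{annotation scheme} gives each ground atom its own set of \emph{copies}, with a distinguished copy for each nullary atom. It also gives each clause $c$ a set $\mathit{inst}(c)$ of ground instances of $c$ in which the head and the positive body atoms are replaced by copies. These data do not depend on the program in which $c$ occurs.

For a simple program $P$, let $M_P$ be the least set of copies containing the head of each member of $\mathit{inst}(c)$, $c\in P$, whose positive body atoms are in $M_P$. Write $\alpha\Rightarrow_P\beta$ if, for some segment $c$ of a clause of $P$, a member of $\mathit{inst}(c)$ has head $\alpha$, ends in the positive body atom $\beta$, and has its other positive body atoms in $M_P$.

The scheme is \emph{exact} if, for all simple $P$ and nullary $p$, the query $p$ terminates iff the $\Rightarrow_P$-chains from the distinguished copy of $p$ have bounded length.
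\end{definition}

The last condition says that some mapping from copies to $\Nat\cup\{\infty\}$ is finite on the distinguished copy and decreases along $\Rightarrow_P$ in the sense of $\prec$. So it is acceptability of the annotated program wrt.\ its least model. A larger model would only add obligations. Below we assume that the language has relation symbols of every arity.

\begin{theorem}\label{thm:size}
\textup{(a)} In every exact scheme, for each $r\geq1$, some atom with $2r$ positions has at least $r!$ copies.

\textup{(b)} The timed atoms over an atom with $s$ positions fall into at most $(2s+3)^{2s+2}$ classes such that, for every program, membership in $M^*$ and the value of $h$ depend only on the class. These classes are the copies of an exact scheme.
\end{theorem}

\begin{proof}
(a) For a permutation $\pi$ of $\{1,\ldots,r\}$ consider the clauses
\[
\begin{array}{ll}
c_\pi: & \mathtt{link}(X_1,\ldots,X_r,X_{\pi(1)},\ldots,X_{\pi(r)}).\\[1mm]
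d_\pi: & \mathtt{p}\la\mathtt{link}(X_1,\ldots,X_r,Y_1,\ldots,Y_r),\\
&\qquad\ \mathtt{set}(X_{\pi(1)}),\ \neg\mathtt{q}(Y_1),\ \ldots,\ \mathtt{set}(X_{\pi(r)}),\ \neg\mathtt{q}(Y_r),\ \mathtt{p}.
\end{array}
\]
and the simple programs
\[
P_\pi=\{d_\pi,\ \mathtt{set(a)},\ c_\pi\},\qquad
P'_\pi=\{d_\pi,\ \mathtt{set(a)}\}\cup\{c_{\pi'}\mid\pi'\ne\pi\}.
\]
After the \texttt{link} atom of $d_\pi$ is resolved with $c_{\pi'}$, the $j$-th negative literal is ground when reached iff $\pi'(j)\in\{\pi(1),\ldots,\pi(j)\}$. This holds for all $j$ iff $\pi'=\pi$. So \texttt{p} diverges in $P_\pi$ and terminates in $P'_\pi$.

Let $C_\pi$ be the set of copies of $\mathtt{link(a,\ldots,a)}$ in $\mathit{inst}(c_\pi)$. By exactness, $P_\pi$ has arbitrarily long chains from the distinguished copy of \texttt{p}. All their members except possibly the last are copies of \texttt{p}. A step between two copies of \texttt{p} uses a member of $\mathit{inst}(d_\pi)$ whose \texttt{set} and \texttt{link} atoms are in $M_{P_\pi}$. In it all $X_j$, and hence all $Y_j$, are instantiated to \texttt{a}. So its \texttt{link} atom is in $C_\pi$.

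If $C_\pi\subseteq\bigcup_{\pi'\ne\pi}C_{\pi'}$, each such step is also a step for $P'_\pi$, contrary to exactness. Therefore each $C_\pi$ has an element which lies in no other $C_{\pi'}$. These are $r!$ different copies.

(b) Call two timed atoms \emph{similar} if an increasing bijection of $\Rat$, extended to fix $\infty$, carries one to the other. Every increasing bijection between finite subsets of $\Rat$ extends to $\Rat$. So a class is determined by stating, for each of the $2s+2$ times, either that it is infinite or what its rank is among the finite ones. This gives the bound.

Increasing bijections preserve well-timedness. Hence $M^*$ is a union of classes. Moreover, if $\alpha\to_{I^*}\beta$ and $\alpha'$ is similar to $\alpha$, then $\alpha'\to_{I^*}\beta'$ for some $\beta'$ similar to $\beta$. So $h$ is constant on classes.

Take the classes as copies, and distinguish the class of $p^+$. Let $\mathit{inst}(c)$ consist of the images of those well-timed instances of $c$ whose negated atoms are proper. In a simple program all these negated atoms are in $T_f$, and their negations hold in $I^*$. By the previous paragraph, $M_P$ then consists of the classes contained in $M^*$, and the $\Rightarrow_P$-chains from the class of $p^+$ are the images of the $\to_{I^*}$-chains from $p^+$ without negative steps.

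In a simple program a negative step ends a chain. So the $\Rightarrow_P$-chains in question have bounded length iff $h(p^+)<\infty$. By Theorem~\ref{thm:main}, applied to the query $\neg p$, this holds iff $p$ terminates.
\end{proof}

Thus the best exact schemes spend $\Theta(s\log s)$ bits on an atom with $s$ positions, in the worst case. A scheme that labels each symbol from a fixed finite set has only $2^{O(s)}$ copies of such an atom, and cannot be exact.

\section{Comparing with Bossi, Cocco, Etalle and Rossi's Approach}\label{sec:comp}

We now show that Theorem~\ref{thm:bcer} is the case of the implication from (ii) to (i) in which times are ignored, all levels are finite and $F$ is empty. In particular, the level mappings of an existing proof can be kept.

\begin{proposition}
Assume the hypotheses of Theorem~\ref{thm:bcer}, with $M$ a Herbrand model. Let $S$ be the restriction of $M$ to $\Neg^*_P$. Then every strongly bounded query satisfies condition \textup{(ii)} of Theorem~\ref{thm:main}, with $I=(\rho^{-1}(M),S,\emptyset)$ and the level mappings $\alpha\mapsto|\rho(\alpha)|_i$.
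\end{proposition}

\begin{proof}
An atom negated in a clause of $P$ has its relation in $\Neg^*_P$, so it is outside $S$ iff it is false in $M$. Hence (U1) holds because $M$ is a model of $P$, and (U2) holds because $S$ is a Herbrand model of the completion of $P^-$. By Remark~\ref{rem:untimed}, $I$ is a timed model.

Let $\alpha\to_I\beta$, with both atoms defined in $R_i$. Then $\rho(\alpha)\to\rho(\beta)$ is witnessed by a proper ground instance of a segment whose body literals before the last are true in $M$. So $|\rho(\alpha)|_i>|\rho(\beta)|_i$ by acceptability.

Finally, if $\alpha$ is a timed version of a call, then $\rho(\alpha)$ is a proper ground instance of the selected atom $L_m\theta_m$. So strong boundedness implies timed strong boundedness.
\end{proof}

If $M$ is not a Herbrand model, use instead the set of proper ground atoms true in $M$. Then only (M2) may fail. But (M2) enters the proof of Proposition~\ref{prop:sound}(a) only through Lemma~\ref{lem:model}(b). In this situation that statement follows from Clark's theorem \cite{Cla78}, applied to $P^-$: a finitely failed ground atom is false in every model of the completion. So the same proof covers this case too.

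Examples~\ref{exa:disjoint} and~\ref{exa:loop} show that Theorem~\ref{thm:main} applies to strictly more programs and queries. In addition, condition (iii) replaces strong boundedness by obligations on the clauses of single modules and on the query.

\section{Conclusions}\label{sec:concl}

We have turned the sufficient condition of \cite{BCER02} into an exact and modular characterization of termination under LDNF-resolution. It is a proof method, not a decision procedure, since termination is undecidable. It concerns the interpreter of Section~\ref{sec:prel}. We make no claim of exactness for interpreters which execute non-ground negative literals, or which abandon a subsidiary tree at its first success.

Several ingredients have predecessors. Infinite levels, and the use of maximal derivation lengths in completeness proofs, are familiar from \cite{AP93,PRS02}. Approximating the meaning of a program from both sides goes back to three-valued semantics \cite{Fit85}, and is used for verification by Drabent and Mi{\l}kowska \cite{DrM05}. Naish \cite{Nai14} represents variables by extraneous symbols in order to capture the floundering of programs with delays. This device lets us witness that a literal is \emph{not} ground, whereas Lemma~\ref{lem:timing} provides local witnesses that it \emph{is} ground. Data flow between positions of a skeleton is studied in \cite{DM93}, and the layered modes of Etalle and Gabbrielli \cite{EG99} attach timings to argument positions. Our times belong to the symbols of each single instance, and Theorem~\ref{thm:size} shows that exactness requires this amount of information.

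The gauge is related to the auxiliary level mapping of \cite{AP94}, but it is allowed to grow along calls. Martin and King \cite{MK03} also seek modular proofs with natural level mappings, through conditions equivalent to the classical ones. The modular method of \cite{Mar96b} characterizes the same programs as acceptability, and is exact for constructive negation.

Other approaches are operational. Acceptability wrt.\ a set of queries \cite{DVB92,DDV99} is stated on the calls and computed answers of a definite program. Shen et al.\ \cite{SYY03} characterize infinite derivations of general programs by repeated subgoals, and leave floundering aside. In St\"ark's logic \cite{Sta98}, groundness of negated calls is part of what a termination proof must establish.

Once a ground instance is fixed, well-timedness is a condition on the order of finitely many numbers. It would be interesting to find abstractions of it, such as the given positions of Example~\ref{exa:disjoint}, for which certificates can be inferred automatically.

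\end{document}
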